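# Dynamic Search-Optimality without Dynamic Optimality: Search Trees on the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Chawla and Kalai showed that an online binary search tree can be constant competitive if its own rotations are free. They proposed this *dynamic search-optimality* as a step towards dynamic optimality. Lists and binary search trees are both instances of search trees on graphs, and we show that in this common model the remaining step can be impossible.

Our example is the square grid with $n$ vertices, whose side we take to be a power of 8. On the grid, a deterministic polynomial-time algorithm is dynamically search-optimal, up to an additive $O(n)$. Yet every online algorithm that pays for its rotations, even a randomized one, has competitive ratio $\Omega(\log\log n)$. This bound is tight. Against an oblivious adversary, and up to additive terms depending only on $n$, one randomized algorithm has expected search cost $O(\mathrm{OPT})$ and makes $O(\mathrm{OPT}\cdot\log\log n)$ rotations in expectation.

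## 1 Introduction

A self-adjusting data structure must work out which items should be cheap to reach, and it must pay to move them there. For lists, Move-to-Front does both within a constant factor of the offline optimum [ST85a]. Whether this is possible for binary search trees is the dynamic optimality problem [ST85b]. Blum, Chawla and Kalai showed that the first task can be done.

**THEOREM 1.1. (Corollary 4.2 of [BCK02])** *Some online binary search tree algorithm has, on every request sequence, search cost at most 14 times the optimal offline cost of searches and rotations together.*

They ask whether the free rotations can be removed. We study this question in the standard model that contains both of their data structures.

A *search tree on a connected graph* $G$, also called an elimination tree, consists of a root $x$ with a search tree on each component of $G-x$ hanging below it. Querying $x$ reveals which component holds the target. Rotations are defined for every $G$ [CD06]. On a path, the search trees are the binary search trees, with the usual rotations. On a complete graph they are the lists, and a rotation is a paid transposition.

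An access costs the depth of the requested vertex, the root having depth 1. A rotation costs 1 and may be made anywhere in the tree before any request. All algorithms start from the same arbitrary tree. We write $\mathrm{OPT}$ for the least total cost of serving the request sequence offline. An algorithm is *$\rho$-competitive* if its expected total cost on every fixed sequence is at most $\rho\cdot\mathrm{OPT}+b$, where $b$ does not depend on the sequence.

We settle the two-dimensional version of the binary search tree problem.

**THEOREM 1.2.** *Let $G$ be the $N\times N$ grid, where $N$ is a power of 8, and let $n=N^2$.*

1. *A deterministic polynomial-time online algorithm has search cost $O(\mathrm{OPT}+n)$.*
2. *Every online algorithm, deterministic or randomized, has competitive ratio $\Omega(\log\log n)$.*
3. *A randomized online algorithm has, on every fixed sequence, expected search cost $O(\mathrm{OPT}+n)$ and expected rotation cost $O(\mathrm{OPT}\cdot\log\log n+n^2)$.*

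The counting theorem of [BCK02] also survives: only $2^{O(k+n)}$ request sequences have offline cost at most $k$. So neither this count nor search-optimality implies dynamic optimality for search trees on graphs, even on planar graphs of bounded degree. We prove nothing about the path itself.

**Earlier work.** Bose, Cardinal, Iacono, Koumoutsos and Langerman [BCI+20] gave an $O(\log\log n)$-competitive algorithm when $G$ is a tree, extending Tango trees [DHIP07]. Berendsohn and Kozma [BK22] extended splay trees to that setting and asked about their dynamic optimality. We know of no earlier super-constant lower bound on the competitive ratio of search trees on any family of graphs.

Dynamic optimality is known to fail under more powerful restructuring operations. It fails for lists whose visited prefix may be permuted freely [MR00, Mun00], for unordered binary trees with subtree swaps [Fre11], and for tournament heaps [MPWZ19]. Fredman's logarithmic lower bound [Fre11] is the closest to ours in spirit, because its hard sequences carry little information and the difficulty lies in restructuring. His trees obey no search property, however, and his model does not specialize to binary search trees.

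Our lower bound adapts the geometric request distribution that Meyerson [Mey05] used for the parking permit problem. Our upper bounds are related to his deterministic algorithm and to the logarithmic ratio for online laminar set cover (see [CTT26]). There are two main new ingredients. One is a reduction that extracts a slowly growing separator from an arbitrary sequence of rotations. The other is a randomized covering rule that is monotone in the set of requests, so that it can be run at all depths of the tree at once.

## 2 Search trees on the grid

### 2.1 Structural preliminaries

The *tube* of a node is the vertex set of its subtree. The depth of $v$ is the number of tubes containing $v$. Rotating a child $c$ above its parent $p$ gives $c$ the old tube $C$ of $p$, and gives $p$ its component in $C-c$. Other nodes keep their tubes. Thus a rotation removes one set from the collection of tubes and adds one. Rotations are reversible.

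An ordering $\pi$ of the vertex set $V$ defines a tree $T(\pi)$, in which each component is rooted at its earliest vertex. Every search tree arises this way. We use two standard facts.

* **(F1)** The vertex $u$ is an ancestor of $v$ in $T(\pi)$ exactly when $u$ is the earliest vertex of some path from $u$ to $v$ in $G$.
* **(F2)** Moving $z$ to the front of $\pi$ takes $\mathrm{depth}(z)-1$ rotations, and gives no vertex a new ancestor other than $z$.

For (F2), exchanging $z$ with its predecessor in $\pi$ either rotates $z$ upwards or changes nothing. The claim about ancestors follows from (F1). In particular, any two trees are at most $n^2$ rotations apart.

From now on $G$ is the grid of side $N=8^H$. A *block* is $V$ or one of the squares obtained by repeatedly dividing a block into $8\times 8$ equal *children*. A block $Q$ of *height* $i$ has side $w(Q)=8^i$, so the blocks of height 0 are the vertices. For a family $F$ of blocks, $w(F)$ is the sum of their sides.

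For $R\subseteq V$, let $r(R)$ be the least $w(F)$ over families $F$ covering $R$. For a block $Q$ of positive height,

$$r(R\cap Q)=\min\Big\{w(Q),\ \sum_{Q'\text{ child of }Q} r(R\cap Q')\Big\}.\tag{1}$$

For $Y\subseteq V$, let $\Gamma(Y)$ be the component of $G-Y$ with more than $n/2$ vertices, or $\emptyset$ if there is none. It can only shrink as $Y$ grows. We think of $Y$ as a *fence* enclosing everything outside $\Gamma(Y)$.

Let $X(Q)$ be the union of the rows and columns of $Q$ that avoid $Y$. It is connected if there is at least one such row and one such column. Part (b) below is a discrete form of Gustin's boxing inequality [Gus60].

**LEMMA 2.1.** *(a) If $|Y|<N/2$, then $\emptyset\ne X(V)\subseteq\Gamma(Y)$. (b) For every $Y$, $r(V\setminus\Gamma(Y))\le 8|Y|$.*

*Proof.* In (a), $X(V)$ is connected and omits at most $|Y|^2<n/4$ vertices.

For (b), call $Q$ *crowded* if $|Y\cap Q|\ge w(Q)/8$. The maximal crowded blocks are disjoint, so their total side is at most $8|Y|$. It suffices to show that a vertex $v$ in no crowded block lies in $\Gamma(Y)$.

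We have $v\notin Y$, and $X(Q)$ is connected for every block $Q\ni v$. The parent $P$ of such a block has fewer than $w(Q)$ vertices of $Y$. Hence one of the $w(Q)$ rows of $P$ through $Q$ avoids $Y$, and $X(Q)$ meets $X(P)$. This joins $v$ to $X(V)$, which lies in $\Gamma(Y)$ by (a). ∎

### 2.2 From trees to fences

A *stretch* of an execution is a consecutive run of its accesses and rotations. The next lemma applies to online and offline algorithms alike.

**LEMMA 2.2.** *The operations of any execution can be given charges $c_k\ge0$, for integers $1\le k\le N/2$, with the following properties. Here $c_k(I)$ is the total charge of a stretch $I$.*

*(a) $\sum_k c_k(I)\le 4\,\mathrm{cost}(I)$.*

*(b) For each $k$, one can maintain during $I$ a growing set $Y$, determined by the execution so far, whose final size is at most $k+c_k(I)$. Every vertex accessed in $I$ lies outside $\Gamma(Y)$ from just after its access onwards.*

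*Proof.* The tubes with more than $n/2$ vertices form a chain $V=C_0\supset C_1\supset\dots\supset C_\ell$. Append $C_{\ell+1}=\emptyset$, and let $z_j$ be the node whose tube is $C_j$. Then $C_{j+1}$ is the component of $C_j-z_j$ with more than $n/2$ vertices, if there is one. Therefore

$$\Gamma(Y)\subseteq C_j\quad\Longrightarrow\quad\Gamma(Y\cup\{z_j\})\subseteq C_{j+1}.\tag{2}$$

Put $\lambda(C)=\min\{|Y|:\Gamma(Y)\subseteq C\}$. This depends on the set $C$ and not on the tree. Along the chain, $\lambda$ starts at 0 and never decreases. It rises by at most 1 per step by (2), and it ends at $N/2$ or more by Lemma 2.1(a).

Let $D_k$ be the first member of the chain with $\lambda=k$. Its index is at least $k$, so its vertices have depth greater than $k$. A rotation deletes at most one member of the chain and inserts at most one. It can change $D_k$ only if one of these two sets has $\lambda=k$.

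Set $c_k=2$ for a rotation that changes $D_k$, set $c_k=1$ for an access at depth greater than $k$, and set $c_k=0$ otherwise. This gives (a).

For (b), we maintain $\Gamma(Y)\subseteq D_k$. Initially $k$ vertices suffice, since $\lambda(D_k)=k$. If a vertex of $\Gamma(Y)$ is accessed, its depth exceeds $k$, and we add it to $Y$.

Suppose a rotation changes $D_k$ from $D$ to $D'$. At most one member of the new chain is new, $V$ is not new, and $D'\ne V$. So some member $C$, one or two steps before $D'$, also belongs to the old chain. Since $\lambda(C)<k$, we have $\Gamma(Y)\subseteq D\subseteq C$. Applying (2) once or twice in the new chain restores the invariant with at most two new vertices. ∎

### 2.3 From covers to trees

Let $\partial Q$ consist of the first and last rows and columns of $Q$, so $|\partial Q|\le4w(Q)$. Let $\partial F=\bigcup_{Q\in F}\partial Q$. Fix an ordering $\pi_0$ that sorts the vertices $v$ by decreasing $\max\{w(Q):v\in\partial Q\}$. This is a form of nested dissection [Geo73].

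A *layering* is a sequence $F_1,\dots,F_L$ of families of pairwise disjoint blocks, such that $F_L=\{V\}$ and each block of $F_i$ lies in a block of $F_{i+1}$. Its tree is $T(\pi)$, where $\pi$ lists $\partial F_1,\dots,\partial F_L$ and then all other vertices. Each group is sorted by $\pi_0$, and only first occurrences are kept. Write $s_i=w(F_1)+\dots+w(F_i)$.

**LEMMA 2.3.** *(a) A vertex covered by $F_i$ has depth at most $42s_i$.*

*(b) Suppose two layerings differ only in that $F_i$ is replaced by $F_i'$, where $i<L$. Then their trees are $O\big(w(F_i\triangle F_i')\,(s_{i+1}+s'_{i+1})\big)$ rotations apart.*

*Proof.* (a) Let $v\in Q\in F_i$. At most $4s_i$ ancestors of $v$ lie in $\partial F_1\cup\dots\cup\partial F_i$. Let $u\ne v$ be any other ancestor, and take a path as in (F1).

The path avoids $\partial Q$, so it stays in $Q\setminus\partial Q$. Each block of a later family contains $Q$ or is disjoint from it, so its boundary misses the path. Thus $\pi$ and $\pi_0$ agree on the path.

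Let $P\subseteq Q$ be the smallest block containing $u$ and $v$, and let $P'$ be its child containing $u$. The path leaves $P'$, so it meets $\partial P'$. Since $u$ is earliest in $\pi_0$, it lies on the boundary of a block at least as large as $P'$. Hence $u\in\partial P'$.

The children of $P$ have at most $32w(P)$ boundary vertices in all. Summing over the blocks $P$ with $v\in P\subseteq Q$ gives at most $37w(Q)$ choices for $u$. Counting $v$ itself, the depth is at most $4s_i+38w(Q)\le42s_i$.

(b) Let $B=\partial(F_i\triangle F'_i)$. Then $|B|\le4w(F_i\triangle F_i')\le 4(s_{i+1}+s'_{i+1})$. The two orderings agree outside $B$. They become equal if, in each of them, we move the vertices of $B$ to the front in the same order. Every vertex of $B$ is covered by $F_{i+1}$. By (a) and (F2), each move costs at most $42\max\{s_{i+1},s'_{i+1}\}+|B|$. ∎

## 3 Dynamic optimality is impossible

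**THEOREM 3.1.** *Every online algorithm for the grid of side $8^H$, deterministic or randomized, has competitive ratio $\Omega(\log\log n)$.*

We construct a random batch of requests with two properties. The expected number of future requests in the relevant blocks is at most a constant times their side, so fencing in advance saves only a constant factor. In hindsight, however, almost every request lies in some block that received far more requests than its side.

### 3.1 The request sequence

We first select well-separated blocks, called *sites*. The block $V$ is a site. Number the rows and columns of children of a site from 1 to 8. The 16 children in an odd row and an odd column are sites. The four even rows and four even columns of children are the *streets* of the parent site.

Label eight of the 16 child sites with 0 and the other eight with 1. Starting at a site $Q$ and following a fixed word of $j$ labels leads to $8^j$ sites, of total side $w(Q)$. If $P$ is a site of intermediate height, those among them that lie in $P$ have total side either $w(P)$ or 0.

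We may assume that $H$ is large. Let $J$ be the largest integer with $(2^J+1)\lceil\log_2J\rceil\le H$. Put $d=\lceil\log_2J\rceil$ and $K=2^J$. Then $J=\Theta(\log H)=\Theta(\log\log n)$.

The *stations* are $V$ and the sites of heights $0,d,2d,\dots,Kd$. The *substations* of a station $Q$ of positive height are the maximal stations properly inside it. They lie at least $d$ levels below $Q$. Choosing $J$ distinct words therefore gives $J$ disjoint *groups* of substations, each of total side $w(Q)$.

The procedure VISIT$(Q)$ is as follows.

1. If $Q$ is a vertex, request it and return.
2. Otherwise, for $j=1,\dots,J$:
   * If $j<J$, toss a fresh fair coin, and return on tails.
   * Perform *round* $j$: call VISIT on each member of the $j$th group, in a fixed order.

An *epoch* is one call of VISIT$(V)$.

Let $M$ be the number of rounds in a call. Then $\Pr[M\ge j]=2^{-j}$ for $j<J$, and $\Pr[M=J]=2^{1-J}$. Hence $E[M]=1$. Likewise, during any round, the expected number of later rounds of that call is at most 1. By induction, VISIT$(Q)$ makes $w(Q)$ requests in expectation.

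### 3.2 The offline cost

**LEMMA 3.1.** *An offline algorithm that starts and ends at the tree of the layering $(\emptyset,\{V\})$ can serve an epoch at expected cost $O(n/J)$.*

*Proof.* Cover the requests of a call VISIT$(Z)$ as follows. If $Z$ is a vertex or $M=J$, use $Z$ itself. Otherwise, use the covers of the recursive calls.

Let $a_iw(Z)$ be the expected total side of this cover when $Z$ has height $id$. With $p=2^{1-J}$, we have $E[M\cdot\mathbf 1_{M<J}]=1-Jp$. So $a_0=1$ and $a_i=p+(1-Jp)a_{i-1}$, which gives

$$a_K\le \frac1J+(1-Jp)^K\le\frac1J+e^{-2J}\le\frac2J.$$

For each visited substation $Z$ of $V$, let $F_Z$ be an optimal cover of the requests made by VISIT$(Z)$. Its blocks are disjoint, and $w(F_Z)\le w(Z)\le N/J$. The visited substations have expected total side $N$, so $E[\sum_Z w(F_Z)]\le2N/J$.

The algorithm moves to the layering $(F_Z,\{V\})$, serves the requests of VISIT$(Z)$, and moves back. By Lemma 2.3, this takes $O(N\,w(F_Z))$ rotations, and each access costs $O(N/J)$. An epoch has $N$ accesses in expectation. Both contributions are therefore $O(N^2/J)$. ∎

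### 3.3 The online cost

**LEMMA 3.2.** *Condition on all coins tossed before a request $v$ is issued, and let $P\ni v$ be a site. The expected number of requests in $P$, from this request to the end of the epoch, is at most $5w(P)$.*

*Proof.* Every later request comes from a call, not yet started, to a substation of some station $Q\ni v$. Each such $Q$ has at most two unfinished rounds in expectation.

The stations $Q$ with $v\in Q\subseteq P$, including $v$ itself, thus contribute at most $\sum_Q 2w(Q)\le\frac{16}7w(P)$. For the smallest station properly containing $P$, if there is one, the members of any one group that lie in $P$ have total side at most $w(P)$. It contributes at most $2w(P)$. The unstarted calls of larger stations are disjoint from $P$. ∎

We next show that an arbitrary fence does little better than a family of sites. Define the *territory* of a site as follows. For a vertex it is that vertex, for $V$ it is all of $V$, and for any other site it is the union of its streets. Each vertex belongs to at most two territories.

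Say that $Y$ *cuts* the site $P$ if the territory of $P$ contains at least $w(P)/128$ vertices of $Y$. The cut sites have total side at most $256|Y|$.

**LEMMA 3.3.** *If $v$ is a site of height 0 and $v\notin\Gamma(Y)$, then $Y$ cuts some site containing $v$.*

*Proof.* Suppose no such site is cut. Then $v\notin Y$. For each site $P\ni v$ of positive height, each street has width $w(P)/8$, and so contains a full row or column of $P$ avoiding $Y$. In particular, $X(P)$ is connected.

Let $P'$ be the child site of $P$ containing $v$. Take a horizontal street of $P'$, or $P'$ itself if it is a vertex. Extend it across the vertical street of $P$ immediately to the right of $P'$.

The resulting rectangle has at least $w(P)/64$ rows and lies in the union of the territories of $P$ and $P'$. It contains fewer than $(w(P)+w(P'))/128<w(P)/64$ vertices of $Y$, so one of its rows avoids $Y$. This row contains a full row of $P'$ and crosses every column of the street. It therefore joins $X(P')$ to $X(P)$.

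Thus $v$ is joined to $X(V)$ in $G-Y$. Since $V$ is not cut, $|Y|<N/128$, and Lemma 2.1(a) gives $v\in\Gamma(Y)$. ∎

**LEMMA 3.4.** *From any starting tree, an online algorithm pays at least $n/2^{25}$ in expectation for an epoch.*

*Proof.* Fix the algorithm's random choices and all earlier requests. Let $I$ be the stretch serving the epoch. Fix $k\le N/4096$, and maintain $Y$ as in Lemma 2.2.

Say that a site $P$ *catches* a request $v\in P$ if $P$ is cut just after $v$ is accessed. By Lemma 3.3, every request is caught by some site.

Because the algorithm is online, whether $P$ catches $v$ is determined by the coins tossed before $v$ is issued. We may therefore apply Lemma 3.2 at the first request that $P$ catches. A site that catches a request is still cut at the end of the epoch. Hence

$$N=E[\text{number of requests}]\le\sum_P5w(P)\Pr[P\text{ is cut at the end}]\le1280\,E[|Y|].$$

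It follows that $E[c_k(I)]\ge N/1280-k\ge N/2048$. Summing over $k\le N/4096$ and using Lemma 2.2(a) gives $4E[\mathrm{cost}(I)]\ge N^2/2^{23}$. ∎

*Proof of Thm 3.1.* Concatenate $t$ independent epochs. By Lemma 3.1, $E[\mathrm{OPT}]\le n^2+O(tn/J)$. By Lemma 3.4, a $\rho$-competitive algorithm with additive term $b$ satisfies

$$tn/2^{25}\le\rho\,\big(n^2+O(tn/J)\big)+b.$$

Letting $t\to\infty$ gives $\rho=\Omega(J)=\Omega(\log\log n)$. ∎

## 4 Dynamic search-optimality

We now show that the lower bound is due entirely to the cost of rotations. Let $m$ be the number of requests, and note that $m\le\mathrm{OPT}$.

### 4.1 Windows

Both of our algorithms keep sets $R_1\subseteq\dots\subseteq R_H$ of recent requests, called *windows*. They resemble the marked sets of paging algorithms, with $r$ in place of cardinality. The windows start empty. After serving a request $v$, we update them as follows.

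1. If $r(R_i\cup\{v\})\ge8^i$ for some $i$, take the largest such $i$ and call this an *overflow at level $i$*. Empty $R_1,\dots,R_i$, in that order.
2. Insert $v$ into $R_H,\dots,R_1$, in that order.

After each single emptying or insertion, the windows are nested and $r(R_i)<8^i$ for all $i$. The emptyings of $R_i$ divide time into *level-$i$ phases*. Define

$$\Phi=\sum_{i=1}^H64^i\cdot(\text{number of level-}i\text{ phases}).$$

**LEMMA 4.1.** $\Phi=O(\mathrm{OPT}+n)$.

*Proof.* Let $m_i$ count the overflows at level $i$, and consider one with $i\ge2$. Just before it, $r(R_i)\ge8^i-1$, and $R_i$ is the set of vertices accessed in some stretch $I$ of an optimal execution. For fixed $i$, these stretches can be taken disjoint.

By Lemmas 2.1(b) and 2.2(b), $8^i-1\le8(k+c_k(I))$. For each integer $k$ with $8^{i-3}<k\le8^{i-2}$, this gives $c_k(I)\ge6\cdot8^{i-2}$. There are at least $\frac78\cdot8^{i-2}$ such integers, and different levels use different ones. Applying Lemma 2.2(a) to the whole execution yields

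$$\sum_{i\ge2}5\cdot64^{i-2}\,m_i\le4\,\mathrm{OPT}.$$

Also $m_1\le m\le\mathrm{OPT}$. The number of level-$i$ phases is at most $1+\sum_{j\ge i}m_j$, and $64^H=n$. Summing the geometric series proves the lemma. ∎

### 4.2 Algorithm A

Call a block $Q$ *tight* for $R$ if $r(R\cap Q)=w(Q)$. Algorithm A proceeds as follows.

1. For $i\le H$, let $F_i$ be the maximal blocks that are tight for $R_i$. Let $F_{H+1}=\{V\}$.
2. Serve the next request with the tree of this layering.
3. Update the windows and repeat.

A tight block stays tight when $R$ grows, so the families do form a layering. By (1), $F_i$ is a cover of $R_i$ with $w(F_i)=r(R_i)$, and it is computable in polynomial time. Each level thus follows the optimal cover of its requests so far, as in the deterministic algorithm of [Mey05].

**THEOREM 4.1.** *Algorithm A has search cost $O(\mathrm{OPT}+n)$.*

*Proof.* A request $v$ *misses* level $i$ if $F_i$ does not cover it on arrival. In that case no block containing $v$ is tight for $R_i$. All values in (1) are integers, so induction up the blocks containing $v$ gives $r(R_i\cup\{v\})=r(R_i)+1$. Hence a level-$i$ phase has at most $8^i$ misses at that level, counting the request that ends it.

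If $i$ is the first level covering $v$, the access costs $O(8^i)$ by Lemma 2.3(a). When $i>1$, we charge this to the miss at level $i-1$. The total is $O(m+\Phi)$, and Lemma 4.1 applies. ∎

The encoding argument in footnote 4 of [BCK02] now gives the analogue of their counting theorem.

**COROLLARY 4.1.** *At most $2^{O(k+n)}$ request sequences on the grid have $\mathrm{OPT}\le k$.*

*Proof.* The grid has maximum degree 4, so each node of a search tree has at most four children. Since Algorithm A is deterministic, a sequence is determined by its search paths under A. These can be written with four direction symbols and a stop symbol, using one symbol per unit of search cost. ∎

## 5 Combining search-optimality with few rotations

To use Lemma 2.3(b), we need covers that change slowly within a phase and remain nested across levels. We obtain them by softening the minimum in (1) and rounding at random.

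### 5.1 Algorithm B

Let $q=\max\{2,\ln(H+1)\}$. Given $R\subseteq V$, assign a number $g_Q$ to each block. For a vertex, it is 1 if the vertex is in $R$ and 0 otherwise. For a larger block, let $S_Q$ be the sum of the values of its children, and put

$$g_Q=\frac{S_Q\,w(Q)}{\big(S_Q^q+w(Q)^q\big)^{1/q}}.$$

For every block, put $h_Q=(g_Q/w(Q))^q\in[0,1]$. Both $g_Q$ and $h_Q$ are nondecreasing in $R$. Since $g_Q\le\min\{S_Q,w(Q)\}$, equation (1) gives $g_Q\le r(R\cap Q)$. For blocks of positive height, direct calculation gives

$$g_Q=S_Q(1-h_Q)^{1/q},\qquad\frac{dg_Q}{dS_Q}=(1-h_Q)^{1+1/q}.\tag{3}$$

Algorithm B proceeds as follows.

1. At the start, draw an independent uniform $U_Q\in(0,1)$ for every block $Q$.
2. Say that $Q$ is *marked at level $i$* if $w(Q)\le8^i$ and $U_Q>(1-h_Q)^2$, where $h_Q$ is computed from $R_i$. Let $F_i$ be the maximal blocks marked at level $i$, and let $F_{H+1}=\{V\}$.
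3. Serve each request with the tree of this layering. Then update the windows. After each single emptying or insertion, rotate to the new tree by Lemma 2.3(b).

A block marked at level $i<H$ is also marked at level $i+1$, so we always have a layering. The family $F_i$ covers $R_i$, and it is empty when $R_i$ is empty. The windows depend only on the requests and not on the $U_Q$.

**THEOREM 5.1.** *On every fixed request sequence, Algorithm B has expected search cost $O(\mathrm{OPT}+n)$ and makes $O(\mathrm{OPT}\cdot\log\log n+n^2)$ rotations in expectation.*

### 5.2 Analysis

Fix a level $i$ and a block $Z$ with $w(Z)\le8^i$. For blocks $Q\subseteq Z$, define

$$\tau_Q=\prod_{Q\subsetneq A\subseteq Z}(1-h_A),\qquad x_Q=h_Q\tau_Q,$$

where $A$ ranges over blocks. The probability that none of these blocks $A$ is marked is $\tau_Q^2$.

Along the chain of blocks from $Z$ down to a vertex $v$, the $x_Q$ telescope to a sum of at most 1. By Hölder's inequality,

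$$\sum_{Q:\ v\in Q\subseteq Z}x_Q^{1-1/q}\le(H+1)^{1/q}\le e.\tag{4}$$

Since $r(R_i)<8^i$, an optimal cover of $R_i$ uses only blocks of side less than $8^i$. Therefore

$$\sum_{Z:\ w(Z)=8^i}g_Z\le\sum_{Z:\ w(Z)=8^i}r(R_i\cap Z)=r(R_i)<8^i.\tag{5}$$

**LEMMA 5.1.** *Fix a block $Q_0$ and condition on $U_A$ for all blocks $A\supseteq Q_0$. At any fixed step, the conditional expectation of $s_i$ is $O(8^i)$ for every $i\le H+1$.*

*Proof.* It suffices to prove this bound for $w(F_i)$ with $i\le H$.

First consider a block $Z$ as above, without conditioning. A block $Q\subseteq Z$ is maximal among the marked blocks inside $Z$ with probability $(1-(1-h_Q)^2)\tau_Q^2\le2x_Q$. Put $f_Q=g_Q\tau_Q^{1/q}=w(Q)x_Q^{1/q}$. By (3), $f_Q$ is the sum of $f$ over the children of $Q$, and hence over the vertices of $Q$. By (4), the maximal marked blocks inside $Z$ have expected total side at most

$$2\sum_{Q\subseteq Z} f_Q\,x_Q^{1-1/q}=2\sum_{v\in Z}f_v\sum_{Q:\ v\in Q\subseteq Z}x_Q^{1-1/q}\le2e\,g_Z.\tag{6}$$

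Now impose the conditioning. At most one member of $F_i$ contains $Q_0$, and its side is at most $8^i$. Every other member lies in a block $Z$ that is maximal subject to $w(Z)\le8^i$ and $Z\not\supseteq Q_0$. The conditioning does not affect the blocks inside such a $Z$, so (6) applies to it.

The blocks $Z$ of side $8^i$ contribute at most $2e\cdot8^i$, by (5). The others are children of blocks $A\supseteq Q_0$ with $w(A)\le8^i$. Their total side is at most $\sum_A8w(A)<10\cdot8^i$, and each has $g_Z\le w(Z)$. ∎

**LEMMA 5.2.** *The blocks that enter $F_i$ during one level-$i$ phase have expected total side $O(q\,8^i)$. Their expected number is $O(8^i)$.*

*Proof.* For the analysis, insert each new vertex $v$ by raising $g_v$ continuously from 0 to 1, with all other quantities following their formulas. During the phase, each $g_Q$ and $h_Q$ is nondecreasing and starts at 0. Each $\tau_Q$ is nonincreasing.

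Fix $Z$ of side $8^i$. A block $Q\subseteq Z$ enters $F_i$ at an insertion exactly when it becomes marked and all larger blocks containing it remain unmarked. Writing primes for values after the insertion, the probability of this is

$$\big((1-h_Q)^2-(1-h_Q')^2\big)(\tau_Q')^2\le2\int\tau_Q^2\,dh_Q,\tag{7}$$

where the integral is over the insertion.

While $v$ is being inserted, $g_Q$ and $h_Q$ change only for $Q\ni v$. For $v\in Q\subseteq Z$, the chain rule and (3) give $dg_Z=\tau_Q^{1+1/q}\,dg_Q$. Also $w(Q)\,dh_Q=q\,h_Q^{1-1/q}\,dg_Q$. Together these give

$$w(Q)\,\tau_Q^2\,dh_Q=q\,x_Q^{1-1/q}\,dg_Z.$$

Sum over $Q$ using (4), and integrate over the phase. The expected total side entering inside $Z$ is at most $2eq$ times the final value of $g_Z$. The first claim now follows from (5).

For the second claim, let $\psi_Q=g_Q-w(Q)h_Q$. It is nonnegative and starts at 0. Integrating by parts over the whole phase,

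$$\int\tau_Q^2\,d\psi_Q=\big(\tau_Q^2\psi_Q\big)_{\mathrm{end}}-\int\psi_Q\,d(\tau_Q^2)\ \ge0.$$

By (7), $Q$ therefore enters during the phase with probability at most $\frac2{w(Q)}\int\tau_Q^2\,dg_Q$. Among the blocks $Q\subseteq Z$ of height $j$, only one has $g_Q$ changing at any moment, and for it $\tau_Q^2\,dg_Q\le dg_Z$. So the expected number of them that enter is at most $2\cdot8^{-j}$ times the final value of $g_Z$. Sum over $j$ and use (5). ∎

*Proof of Thm 5.1.* By Lemma 2.3(a), an access to $v$ costs at most

$$42\Big(s_1+\sum_{i=1}^H\mathbf 1[v\text{ misses level }i]\cdot s_{i+1}\Big).$$

Whether $v$ misses level $i$ depends only on the $U_A$ with $A\ni v$. By Lemma 5.1, the expected cost of the access is $O(1+\sum_i8^i\Pr[v\text{ misses level }i])$.

Each miss at level $i$ either ends the phase or makes a block enter $F_i$. By Lemma 5.2, a level-$i$ phase has $O(8^i)$ such misses in expectation. The expected search cost is thus $O(m+\Phi)$.

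By Lemma 2.3(b), a single change to $R_i$ takes

$$O\Big(\sum_Qw(Q)\cdot\mathbf 1[Q\in F_i\triangle F_i']\cdot(s_{i+1}+s'_{i+1})\Big)$$

rotations. The indicator depends only on the $U_A$ with $A\supseteq Q$. By Lemma 5.1, the expectation is $O(8^i)\cdot E[w(F_i\triangle F_i')]$.

Every block that leaves $F_i$, including at the emptying that ends a phase, entered during that phase. By Lemma 5.2, a level-$i$ phase therefore accounts for $O(q\,64^i)$ rotations in expectation. The total is $O(q\Phi)$, plus at most $n^2$ to reach the first tree. Lemma 4.1 and $q=O(\log\log n)$ complete the proof. ∎

Theorems 4.1, 3.1 and 5.1 together prove Theorem 1.2.

## 6 Conclusions and open problems

On the grid, an online algorithm can always know a good enough tree, but following such trees costs a factor $\Theta(\log\log n)$ more than the offline optimum. Any argument that removes the free rotations from the theorem of [BCK02] must therefore use some property of the path that the grid lacks.

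Several questions remain. Can a deterministic algorithm achieve ratio $O(\log\log n)$ on the grid? Does every graph admit dynamic search-optimality with one universal constant? Does any family of graphs force a competitive ratio larger than $\log\log n$ by more than a constant factor? Finally, our construction needs separators of many different sizes, so it does not apply when $G$ is a tree. Is a constant ratio possible there?
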